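\documentclass[preprint,amsmath,amssymb]{revtex4-1}

\begin{document}

\title{Limits of closure for the eigenfunction statistics of Wishart Brownian ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the best worst-case accuracy of a truncation of the hierarchy of eigenfunction densities of an $N\times N$ Wishart or Gaussian Brownian ensemble. Suppose that two initial ensembles share the joint law of $q$ randomly chosen eigenvalues and their eigenfunctions, with $q\ge4$ and $X=N/q^2\ge3$. After the perturbation, the largest possible difference of their mean eigenfunction entropies is $\ln X-\ln\ln X+O(1)$ for diagonal initial matrices, and at most $\ln X+O(1)$ for arbitrary ones. The lower bound comes from an explicit pair of ensembles with clustered levels. For $q=o(\sqrt N)$, the mean inverse participation ratio can tend to one for the first ensemble and to zero for the second. For diagonal initial matrices the threshold $\sqrt N$ is sharp.
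\end{abstract}

\maketitle

\section{Introduction}

The spread of eigenfunctions over a basis controls many properties of a complex system, e.g.\ its transport and its approach to equilibrium. A Brownian ensemble \cite{dy} describes how this spread changes under a random perturbation of growing strength. The perturbation may be added to a Hermitian matrix, which gives the Gaussian case, or to the factor $A$ of a matrix $A^\dagger A$, which gives the Wishart case \cite{bru,kp}.

The eigenfunction statistics of the two cases were analyzed by Shukla \cite{psg,ps}. The joint density $P_{Nq}$ of $q$ eigenfunctions and their eigenvalues obeys a diffusion equation which contains $P_{N(q+1)}$. In \cite{ps} the higher density is removed by an approximation. This gives a closed equation at each order $q$, and similar steps give equations for the local intensity and the inverse participation ratios, intended for arbitrary initial conditions. One may hope to improve them by a better approximation or a higher order. The present study asks how far such an improvement can go.

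A closed equation makes the same prediction for any two initial ensembles with the same $P_{Nq}$. We construct, for $N\ge3q^2$, two such ensembles whose eigenfunctions evolve very differently. The mean eigenfunction entropy is bounded for the first. For the second it corresponds to a spread over at least a constant times $X/\ln X$ basis states, with $X=N/q^2$. We also show that this entropy gap is optimal, up to an additive constant for diagonal initial matrices and up to $\ln\ln X+O(1)$ in general (for $q\ge4$). At order $q=N^a$ with $a\le1/2$, the fractal dimension is therefore undetermined, in the worst case, by exactly $1-2a$.

Earlier rigorous work on these eigenfunctions treats the initial matrix as known. The eigenvector moment flow \cite{by} is closed, but only after conditioning on all eigenvalue trajectories. The non-ergodic phase \cite{kkca} of the Gaussian case was established for regular initial spectra in \cite{sw,ben}, and \cite{ceh} bounds the eigenfunction profiles, up to factors $N^\epsilon$, without a regularity assumption. Our problem needs, as a tool, an estimate of the entropy to within a constant which covers the Wishart case too. We derive it partly by the method of characteristics \cite{pas}, in the random form used in \cite{sw}.

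The closest lower bounds come from combinatorics and computer science. A threshold $\sqrt N$ appears in approximate inclusion--exclusion \cite{ln}. A polynomial that estimates the entropy or the image size of a list of $N$ symbols to a suitable fixed accuracy needs degree $\sqrt N$, up to logarithms \cite{bkt}; for image size testing the logarithms were recently removed \cite{kmss}. These results concern a fixed gap, whereas we need the size of the gap at every $q$. From this literature we borrow the matching of moments \cite{rrss,wy}, interpolation at the squares and one extra node \cite{spa}, and the polynomial approximation of $p\ln p$ \cite{wy}. To convert matched moments into matched ensembles at a bounded cost in entropy, we cover the basis by independent random subsets, as in the shock model of \cite{mo}.

The rest of the paper proceeds as follows. Section II defines the ensembles and states the results. Section III expresses the entropy through the initial state, using two estimates proved in the appendices. Section IV constructs the two initial ensembles. Section V derives the bounds for the fluctuation measures, and Section VI discusses their scope.

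\section{Brownian ensembles and truncation of the hierarchy}

Let $V$ be an $N_a\times N$ matrix of independent standard Gaussian elements, real for $\beta=1$ and complex for $\beta=2$, with $\langle|V_{kl}|^2\rangle=1$. Put $\alpha=N_a-N\ge0$. As in \cite{ps}, an index $\nu$ distinguishes the two ensembles:
\begin{align}
\nu=1:\quad & L=(A_0+tV)^\dagger(A_0+tV), && L_0=A_0^\dagger A_0,\nonumber\\
\nu=0:\quad & L=L_0+t\,(V+V^\dagger)/\sqrt2, && \alpha=0 .
\label{model}
\end{align}
Here $t>0$, and $L_0$ is real symmetric or complex Hermitian according to $\beta$. We omit the overall factor $(1+\gamma t^2)^{-1}$ of \cite{ps}, which does not affect eigenfunctions. By the invariance of $V$, the law of $L$ depends only on $L_0$, and conjugating $L_0$ by an orthogonal ($\beta=1$) or unitary ($\beta=2$) matrix conjugates this law. The spectrum of $L$ is almost surely simple.

Let $U_{jk}=\langle j|U_k\rangle$ be the components of the eigenfunctions of $L$ in a fixed basis. We consider the entropy and the inverse participation ratio, averaged over the spectrum:
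\begin{equation}
S=-\frac1N\sum_{j,k}|U_{jk}|^2\ln|U_{jk}|^2,\qquad
I_2=\frac1N\sum_{j,k}|U_{jk}|^4 .
\end{equation}
Their ensemble averages are determined by the distribution of the local intensity $N|U_{jk}|^2$ studied in \cite{ps}. The ratio $\langle S\rangle/\ln N$ defines the fractal dimension $D_1$.

An \emph{initial ensemble} is a law for $L_0$, independent of $V$, with almost surely simple spectrum. It is \emph{diagonal} if $L_0$ is diagonal in the basis $|j\rangle$, which is the choice of basis made in \cite{ps}. Its $P_{Nq}$ is the joint law of $q$ eigenvalues of $L_0$, drawn uniformly without replacement, and of their eigenfunctions up to phases. This law determines all $P_{Nq'}$ and all level correlation functions of order $q'\le q$. Two initial ensembles with the same $P_{Nq}$ are called \emph{$q$-equivalent}. Define
\begin{equation}
{\cal E}(N,q)=\sup\,|\langle S\rangle-\langle S\rangle'| ,
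\end{equation}
with the supremum taken over $q$-equivalent pairs, and let ${\cal E}_d(N,q)$ be the supremum over diagonal $q$-equivalent pairs. By scaling, neither depends on $t$. Every rule that predicts $\langle S\rangle$ from $t$ and the initial $P_{Nq}$ has a worst-case error of at least ${\cal E}/2$. Predicting the midpoint of the possible values attains this error.

Throughout, $c,C$ and the constants in $O(\cdot)$ are absolute. In particular they do not depend on $N$, $N_a$, $q$, $t$ or $L_0$. The following results hold for $\beta=1,2$ and $\nu=0,1$.

\medskip
\noindent{\bf Theorem 1.} {\it Let $4\le q\le N$ and $X=\max(3,N/q^2)$. Then}
\begin{gather}
|{\cal E}_d(N,q)-(\ln X-\ln\ln X)|\le C,\label{main1}\\
{\cal E}_d(N,q)\le{\cal E}(N,q)\le\ln X+C .\label{main2}
\end{gather}
{\it Moreover, for every $q\ge1$ with $N\ge3q^2$, there are diagonal $q$-equivalent ensembles, labelled $\pm$, with}
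\begin{equation}
\langle S\rangle_+\le C,\qquad \langle S\rangle_-\ge\ln X-\ln\ln X-C .
\label{main3}
\end{equation}

\noindent{\bf Theorem 2.} {\it Let $N\to\infty$, with $q$ depending on $N$.

(i) If $q/\sqrt N\to0$, there are diagonal $q$-equivalent ensembles with $\langle I_2\rangle_+\to1$ and $\langle I_2\rangle_-\to0$.

(ii) If $\liminf q/\sqrt N>0$, then for any sequence of diagonal $q$-equivalent pairs, $\langle I_2\rangle\to0$ if and only if $\langle I_2\rangle'\to0$.}

\section{Eigenfunction entropy for a given initial state}

In this section $L_0$ is fixed. Write its eigenvalues as $t^{1+\nu}\theta_i$ and its orthonormal eigenfunctions as $\phi_i$. We refer to the numbers
\begin{equation}
x_i=\theta_i\quad(\nu=0),\qquad x_i=\sqrt{\theta_i+\alpha}\quad(\nu=1)
\label{levels}
\end{equation}
as the \emph{levels}.

\subsection{Blocks of levels}

The letter $J$ denotes a dyadic interval $[l2^h,(l+1)2^h)$, with integers $l$ and $h\ge0$. Its length is $|J|$ and it contains $n(J)$ levels; we write $i\in J$ for $x_i\in J$. A \emph{block} $B$ is a maximal dyadic interval with $n(B)\ge|B|^2$. Every level lies in exactly one block, and maximality gives
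\begin{equation}
|B|^2\le n(B)<4|B|^2 .
\label{block}
\end{equation}
Put $\chi(J)=1$ if $J$ is contained in a block and $\chi(J)=0$ otherwise. Then
\begin{equation}
\sum_{\chi(J)=1}|J|^2\le2N,\qquad
\sum_{\chi(J)=0}\frac{n(J)^2}{|J|^2}\le16N .
\label{pack}
\end{equation}
Indeed, the intervals inside $B$ contribute at most $2|B|^2$ to the first sum. If $\chi(J)=0$, the levels of $J$ are those of the blocks strictly inside it. Eq.~(\ref{block}) and the Cauchy--Schwarz inequality then give $n(J)^2\le16|J|\sum_{B\subset J}|B|^3$. The second bound follows from $\sum_{J\supsetneq B}|J|^{-1}=|B|^{-1}$.

\subsection{Overlaps and entropy}

Define
\begin{equation}
w_{ik}=|\langle\phi_i|U_k\rangle|^2,\qquad v_{Bk}=\frac1{n(B)}\sum_{i\in B}w_{ik}.
\end{equation}
Draw $V$, then draw $(i,k)$ with probability $w_{ik}/N$, and let $B$ be the block containing $x_i$. As shown in Appendices A and B, for all $K\ge1$,
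\begin{gather}
{\rm Prob}[\,n(B)w_{ik}\ge K\,]\le CK^{-1/4},\label{tail1}\\
{\rm Prob}[\,n(B)w_{ik}\le1/K\,]+{\rm Prob}[\,n(B)v_{Bk}\le1/K\,]\le CK^{-1/6}.\label{tail2}
\end{gather}

To pass to the fixed basis, put
\begin{equation}
a_{ji}=|\langle j|\phi_i\rangle|^2,\quad
p_j(J)=\sum_{i\in J}a_{ji},\quad
\sigma(J)=n(J)\ln n(J)-\sum_jp_j(J)\ln p_j(J).
\end{equation}
Thus $\sigma(J)/n(J)$ is the entropy of the average of the initial intensity profiles in $J$. We now show that
\begin{equation}
\langle S\rangle=\frac1N\sum_B\sigma(B)+O(1).
\label{ent}
\end{equation}
For diagonal $L_0$ this reads
\begin{equation}
\langle S\rangle=\Sigma+O(1),\qquad \Sigma=\frac1N\sum_Bn(B)\ln n(B).
\label{entd}
\end{equation}

The law of $L$ is invariant under the reflections $\phi_i\to-\phi_i$. We may therefore insert independent random signs in the sum $U_{jk}=\sum_i\langle j|\phi_i\rangle\langle\phi_i|U_k\rangle$. The sign average of $|U_{jk}|^2$ is $b_{jk}=\sum_ia_{ji}w_{ik}$, and that of $|U_{jk}|^4$ is at most $3b_{jk}^2$. By Jensen's inequality, the sign average of $|U_{jk}|^2\ln(|U_{jk}|^2/b_{jk})$ lies between $0$ and $b_{jk}\ln3$. Hence $\langle S\rangle=\langle H(k|j)\rangle+O(1)$. Here $H$ denotes Shannon entropy, at fixed $V$, for the law $a_{ji}w_{ik}/N$ of the triple $(j,i,k)$.

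Integration of the tails (\ref{tail1}), (\ref{tail2}) gives
\[
\langle H(k|i)\rangle\ge\Sigma-C,\qquad \langle H(k|B)\rangle\le\Sigma+C .
\]
Since $k$ is uniform and $H(B)=\ln N-\Sigma$, we have $H(B|k)=H(k|B)-\Sigma$, whose mean is at most $C$. The indices $j$ and $k$ are independent given $i$, so $H(k|i)\le H(k|B,j)\le H(k|B)$. Also $0\le H(B|j,k)\le H(B|k)$. The chain rule
\[
H(k|j)=H(B|j)+H(k|B,j)-H(B|j,k)
\]
now yields $\langle H(k|j)\rangle=H(B|j)+\Sigma+O(1)$, which is eq.~(\ref{ent}).

\medskip
\noindent{\bf Limiting cases}: for $L_0=0$ there is a single block, and eq.~(\ref{entd}) gives the stationary value $\ln N+O(1)$. For a diagonal $L_0$ with equally spaced levels of density $N^{1-\gamma/2}$, $1<\gamma<2$, it gives $D_1=2-\gamma$, in agreement with \cite{kkca,sw}.

\section{Initial ensembles with the same joint distribution of $q$ eigenfunctions}

Fix integers $q\ge1$, $m\ge1$ and $R\ge2$ with $Rmq^2\le N$.

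\subsection{Matching of moments}

On the $q+1$ nodes $u=0,\,1/R,\,1^2,2^2,\ldots,(q-1)^2$, define weights $\omega(u)\propto\prod_{u'\ne u}(u'-u)^{-1}$, normalized by $\omega(0)=1$. These are the weights of a divided difference, so $\sum_u\omega(u)F(u)=0$ for every polynomial $F$ of degree less than $q$. We have $\omega(1/R)<0$. For $1\le l\le q-1$, the identity
\[
\prod_{1\le l'\le q-1,\ l'\ne l}|l'^2-l^2|=\frac{(q-1-l)!\,(q-1+l)!}{2l^2}
\]
gives
\begin{equation}
|\omega(l^2)|=\frac2{Rl^2-1}\,\frac{(q-1)!^2}{(q-1-l)!\,(q-1+l)!}\le\frac4{Rl^2}.
\end{equation}

Map each node to the integer $\mu=1+Rmu\in\{1,\ldots,N\}$. The positive and negative parts of $\omega$ have the same total mass, which is at least one. Normalizing them gives two probability laws $\pi_\pm(\mu)$ with equal moments up to order $q-1$. They satisfy
\begin{equation}
\pi_+(1)\ge1-\frac7R,\qquad
\sum_\mu\pi_+(\mu)\ln\mu\le\frac{C\ln(Rm)}R,\qquad
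\pi_-(\mu)=0\ \ \text{for }\mu\le m .
\label{pi}
\end{equation}

\subsection{Joint distribution of the levels}

Let $\pi$ be either of the two laws. Define a random set $T\subset\{1,\ldots,N\}$ which has size $\mu\ge1$ with probability $\pi(\mu)/\mu$ and is empty with the remaining probability. Given its size, $T$ is uniformly distributed. The probability that $T$ contains $l\ge1$ prescribed sites is
\begin{equation}
\sum_\mu\pi(\mu)\,\frac{(\mu-1)\cdots(\mu-l+1)}{N(N-1)\cdots(N-l+1)} .
\end{equation}
For $l\le q$ this is the same for $\pi_+$ and $\pi_-$. By inclusion--exclusion, so is the law of the intersection of $T$ with any $q$ sites. Note also that ${\rm Prob}[j\in T]=1/N$ and that, given $j\in T$, the size of $T$ has law $\pi$.

Take independent copies $T_1,T_2,\ldots$ of $T$, and give site $j$ the label $s(j)=\min\{s:j\in T_s\}$. The sites with a common label form a \emph{multiplet}. Let $\xi_s$ and $\zeta_j$ be further independent variables, uniform on $[0,1]$. For parameters $W,\epsilon>0$, put
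\begin{equation}
x_j=\sqrt\alpha+W\xi_{s(j)}+\epsilon\,\zeta_j,\qquad
L_0=t^{1+\nu}\,{\rm diag}\big(x_j^{1+\nu}-\alpha\big).
\label{example}
\end{equation}
The $x_j$ are the levels (\ref{levels}) of this positive matrix, and they have a joint density. The labels of any $q$ sites depend only on the intersections of the sets $T_s$ with those sites. The two diagonal ensembles obtained from $\pi_\pm$ are therefore exactly $q$-equivalent.

\subsection{Sizes of the multiplets}

Let $n_j$ be the size of the multiplet of a uniformly chosen site $j$. Since $n_j\le|T_{s(j)}|$, and the latter has law $\pi$, eq.~(\ref{pi}) gives
\begin{equation}
{\rm Prob}_+[n_j=1]\ge1-\frac7R,\qquad \langle\ln n_j\rangle_+\le\frac{C\ln(Rm)}R .
\label{plus}
\end{equation}

For the second ensemble we must show that the earlier sets do not remove too much of $T_{s(j)}$. Condition on $T_1,\ldots,T_{s-1}$, and let $f_s$ be the fraction of sites which they leave uncovered. The site $j$ then has label $s$ with probability $f_s/N$. The sum of $1/n_j$ over the sites labelled $s$ is at most one. By the symmetry of the $Nf_s$ uncovered sites, the conditional mean of $1/n_j$, given also $s(j)=s$ and $|T_s|=\mu$, is at most $1/(\mu f_s)$. By Jensen's inequality the conditional mean of $\ln n_j$ is at least $\ln(\mu f_s)$.

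Now $\langle f_s\rangle=(1-1/N)^{s-1}$, the function $f\ln f$ is convex, and $\mu>m$ under $\pi_-$. This gives
\begin{align}
\langle\ln n_j\rangle_-&\ge\ln m+\frac1N\sum_s\langle f_s\rangle\ln\langle f_s\rangle
=\ln m+(N-1)\ln\Big(1-\frac1N\Big)\ge\ln m-1,\label{minus1}\\
\langle1/n_j\rangle_-&\le\frac1N\sum_s\min\Big(\langle f_s\rangle,\frac1m\Big)\le\frac{2+\ln m}m .\label{minus2}
\end{align}
In the last step the sum is split at $s=\lceil N\ln m\rceil$.

\section{Fluctuation measures under truncation}

\subsection{Entropy: lower bound}

Let $X=N/q^2\ge3$. In eq.~(\ref{example}) choose
\[
R=\lceil\ln X\rceil,\qquad m=\lfloor X/R\rfloor,\qquad W=N,\qquad\epsilon=1 .
\]
The levels then have mean spacing one. To apply eq.~(\ref{entd}), we compare the blocks with the multiplets.

A multiplet lies in an interval of unit length, so it meets at most two blocks. Convexity of $n\ln n$ gives $\langle\Sigma\rangle\ge\langle\ln n_j\rangle-\ln2$.

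Conversely, suppose that the block $B$ containing $x_j$ has length $2^h$ and that $n(B)>2n_j$. Then $B$ contains more than $4^h/2$ levels of other multiplets. Given the labels and $x_j$, each level of another multiplet has density at most $1/N$. Their mean number in the dyadic interval of length $2^h$ containing $x_j$ is thus at most $2^h$. By Markov's inequality, the event in question has probability at most $2^{1-h}$. Hence
\[
\langle\Sigma\rangle\le\langle\ln2n_j\rangle+\sum_{h\ge0}2^{1-h}\ln4^{h+1}.
\]
It follows that $\langle S\rangle_\pm=\langle\ln n_j\rangle_\pm+O(1)$. Eqs.~(\ref{plus}) and (\ref{minus1}) now give eq.~(\ref{main3}), and with it the lower bound in eq.~(\ref{main1}). For $N<3q^2$ that lower bound is trivial.

\subsection{Entropy: upper bound}

Let $q\ge4$ and $X=\max(3,N/q^2)$. Consider sums $\sum_iF(x_i,\phi_i)$ with $F$ bounded and independent of the phase of $\phi_i$, such as $n(J)$ and $p_j(J)$. On expansion, a polynomial of degree at most $q$ in such sums involves at most $q$ eigenfunctions in each term. Its mean is therefore determined by $P_{Nq}$. We approximate the right side of eq.~(\ref{ent}) by polynomials of this kind.

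Let $\ell_0=2^{h_0}$ satisfy $X\le\ell_0^2<4X$. For $|J|\ge\ell_0$, put $M=\lceil\sqrt N/(2|J|)\rceil$ and $n(J)=N\sin^2\vartheta$, with $0\le\vartheta\le\pi/2$. As a substitute for $\chi(J)$ we use one minus the normalized Fej\'er kernel,
\begin{equation}
\psi(J)=1-\Big(\frac{\sin M\vartheta}{M\sin\vartheta}\Big)^2
=\frac2{M^2}\sum_{l,l'=1}^M\sin^2\big((l-l')\vartheta\big).
\label{fejer}
\end{equation}
This is a polynomial in $n(J)$ of degree $M-1<q/2$, with values in $[0,1]$. The second form gives $\psi(J)\le(M^2-1)n(J)/(3N)$, and $M\le\sqrt N/|J|$ whenever $M\ge2$. Together with the first form, this shows that
\begin{equation}
\psi(J)\le\frac{n(J)}{|J|^2},\qquad 1-\psi(J)\le\frac{4|J|^2}{n(J)} .
\label{psi}
\end{equation}
Using eq.~(\ref{pack}), we obtain
\begin{equation}
\sum_{|J|\ge\ell_0}n(J)\,|\psi(J)-\chi(J)|\le24N,\qquad
\sum_{|J|\ge\ell_0}\psi(J)\le\frac{2N}X .
\label{psisum}
\end{equation}

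There is also a polynomial $\Pi$ of degree at most $q/2$ with $|\Pi(p)-p\ln p|\le C/q^2$ on $[0,1]$. To see this, multiply $\ln\sin^2\vartheta=-\ln4-2\sum_{l\ge1}l^{-1}\cos2l\vartheta$ by $p=\sin^2\vartheta=(1-\cos2\vartheta)/2$. The resulting cosine series has coefficients $O(l^{-3})$, and $\Pi$ is its truncation. Consequently
\begin{equation}
\tilde\sigma(J)=n(J)\ln N+N\,\Pi\big(n(J)/N\big)-\sum_j\Pi\big(p_j(J)\big)
=\sigma(J)+O(X).
\label{tilde}
\end{equation}

Next we separate the scales in eq.~(\ref{ent}). Let $\sigma_0(J)=-\sum_{i\in J}\sum_ja_{ji}\ln a_{ji}$, let $J',J''$ be the two halves of $J$, and put
\[
\Delta(J)=\sigma(J)-\sigma_0(J),\qquad d(J)=\sigma(J)-\sigma(J')-\sigma(J'').
\]
The entropy of a mixture exceeds the mean entropy of its components by an amount between zero and the entropy of the mixing weights. Thus $0\le\Delta(J)\le n(J)\ln n(J)$ and $0\le d(J)\le n(J)\ln2$. For $|J|=\ell_0$, define $\Delta^*(J)=\Delta(J)$ if $\chi(J)=1$, and $\Delta^*(J)=\sum_{B\subset J}\Delta(B)$ otherwise. The same property of mixtures gives $0\le\Delta^*\le\Delta$. Repeated halving of the blocks longer than $\ell_0$ leads to
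\begin{equation}
\sum_B\sigma(B)=\sigma_0(\mathbb R)+\sum_{|J|=\ell_0}\Delta^*(J)+\sum_{|J|>\ell_0}\chi(J)\,d(J).
\label{scales}
\end{equation}

Let $\tilde\Delta$ and $\tilde d$ be defined with $\tilde\sigma$ in place of $\sigma$, and set
\begin{equation}
\Theta=\sigma_0(\mathbb R)+\sum_{|J|=\ell_0}\psi(J)\big[\tilde\Delta(J)-n(J)\ln X\big]+\sum_{|J|>\ell_0}\psi(J)\,\tilde d(J).
\end{equation}
Every term has degree at most $q$. Since $\psi(J)=0$ if $J$ is empty or $|J|\ge\sqrt N/2$, the sum of the absolute values of the terms is bounded at fixed $N$. Hence $\langle\Theta\rangle$ is determined by $P_{Nq}$. Eqs.~(\ref{ent}) and (\ref{psisum})--(\ref{scales}) give
\begin{equation}
\langle S\rangle=\frac{\langle\Theta\rangle}N+\bar r+O(1),\qquad
\bar r=\frac1N\Big\langle\sum_{|J|=\ell_0}r(J)\Big\rangle,\qquad
r=\Delta^*-\psi\Delta+\psi\,n\ln X .
\label{resid}
\end{equation}

It remains to bound $r$; empty intervals contribute nothing. At $|J|=\ell_0$, eq.~(\ref{psi}) gives $\psi\le n/X$ and $1-\psi\le16X/n$. Using the former for $n\le X$ and the latter for $n>X$, we find
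\begin{equation}
r\le(1-\psi)\,n\ln n+\psi\,n\ln X\le n\ln\min(n,X)+16n .
\label{rup}
\end{equation}
If $\chi=0$, then $n<4X$ and $\Delta\le n\ln4X$. Therefore
\begin{equation}
r\ge\psi\,n\ln X\quad(\chi=1),\qquad r\ge\Delta^*-n\ln4\quad(\chi=0).
\label{rlow}
\end{equation}

\noindent{\bf Case of arbitrary initial ensembles.} Eqs.~(\ref{rup}), (\ref{rlow}) give $-C\le\bar r\le\ln X+C$. With eq.~(\ref{resid}), this proves eq.~(\ref{main2}).

\medskip
\noindent{\bf Case of diagonal initial ensembles.} By the previous case we may assume $X=N/q^2$. The quantity
\[
\bar\psi=\frac1N\Big\langle\sum_{|J|=\ell_0}n(J)\psi(J)\Big\rangle
\]
is determined by $P_{Nq}$. We claim that
\begin{equation}
\bar\psi\ln X-C\le\bar r\le\ln(\bar\psi X)+C .
\label{sharp}
\end{equation}

For the left inequality, consider $J$ with $\chi(J)=0$. Eq.~(\ref{block}) and the log-sum inequality give
\[
\Delta^*=\sum_{B\subset J}n(B)\ln n(B)\ge2\sum_{B\subset J}n(B)\ln\frac{n(B)}{2|B|}
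\ge2n\ln\frac n{2\ell_0}\ge n\ln X-2n\ln\frac{4X}n .
\]
Since $\Delta^*\ge\psi\Delta^*$ and $\psi\le n/X$, we get $\Delta^*\ge\psi\,n\ln X-Cn$. The inequality now follows from eq.~(\ref{rlow}).

For the right inequality, note that $M>q/4\ge1$ at $|J|=\ell_0$. If $M\sin\vartheta\ge\sqrt2$, then $\psi\ge1/2$. Otherwise $M\vartheta\le\pi/\sqrt2$, and the second form of eq.~(\ref{fejer}) gives $\psi\ge c(M^2-1)n/N\ge c'n/X$. In both cases $\min(n,X)\le CX\psi$. Substitution in eq.~(\ref{rup}) and Jensen's inequality complete the proof of eq.~(\ref{sharp}).

For a diagonal $q$-equivalent pair we conclude that
\[
|\langle S\rangle-\langle S\rangle'|\le\ln X+(\ln\bar\psi-\bar\psi\ln X)+C\le\ln X-\ln\ln X+C,
\]
the maximum being at $\bar\psi=1/\ln X$. This completes the proof of Theorem 1.

\subsection{Inverse participation ratio}

\noindent{\bf Case $q/\sqrt N\to0$.} Take $R=m=\lfloor\sqrt N/q\rfloor$ in eq.~(\ref{example}). At fixed $N$, let first $\epsilon\to0$ and then $W\to\infty$.

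The first limit may be taken inside $\langle I_2\rangle$, because $L$ almost surely has simple spectrum. At $\epsilon=0$, the law of $L$ given $L_0$ is invariant under orthogonal ($\beta=1$) or unitary ($\beta=2$) rotations within each multiplet. As $W\to\infty$, the matrix $L/(tW)^{1+\nu}$ tends to ${\rm diag}(\xi_{s(j)}^{1+\nu})$. For each multiplet of size $n$, exactly $n$ eigenfunctions therefore concentrate on it. A uniformly distributed unit vector in dimension $n$ has mean inverse participation ratio $(\beta+2)/(\beta n+2)$, so
\begin{equation}
\langle I_2\rangle_\pm\to\Big\langle\frac{\beta+2}{\beta n_j+2}\Big\rangle_\pm .
\end{equation}
By eqs.~(\ref{plus}), (\ref{minus2}), this limit is at least $1-7/R$ for the first ensemble and at most $3(2+\ln m)/m$ for the second. Choosing $W<\infty$ and $\epsilon>0$ so that both averages are within $1/N$ of their limits proves Theorem 2(i).

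\medskip
\noindent{\bf Case $\liminf q/\sqrt N>0$.} Here $h_0$ stays bounded. Let
\[
\chi_h=\frac1N\Big\langle\sum_{|J|=2^h}n(J)\chi(J)\Big\rangle
\]
be the probability that a random level lies in a block of length at least $2^h$. For a diagonal ensemble, $\langle I_2\rangle$ is the mean of the variable $w_{ik}\in[0,1]$ of eqs.~(\ref{tail1}), (\ref{tail2}). Those bounds show that $\langle I_2\rangle\to0$ if and only if $n(B)\to\infty$ in probability, that is, $\chi_h\to1$ for every fixed $h$.

Replacing $\chi$ by $\psi$ in $\chi_h$ gives a quantity determined by $P_{Nq}$. For a $q$-equivalent pair, eq.~(\ref{psisum}) thus implies $\sum_{h\ge h_0}|\chi_h-\chi'_h|\le48$. Both sequences are non-increasing in $h$, so
\[
\chi'_h\ge\chi_{h+l}-48/l\qquad(h\ge h_0,\ l\ge1).
\]
Letting $N\to\infty$ and then $l\to\infty$ proves Theorem 2(ii).

\section{Conclusion}

We have determined how much the eigenfunction hierarchy of a Wishart or Gaussian Brownian ensemble can lose when it is cut at order $q$. At any fixed order, two initial ensembles with identical data can evolve to fractal dimensions $0$ and $1$. At order $N^a$ with $a\le1/2$, the largest possible discrepancy is $1-2a$. At order $\sqrt N$, the data fix the mean entropy to within a constant for every initial ensemble. The last statement concerns the information in $P_{Nq}$ and does not supply a closed differential equation.

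The lower bound applies to every closure whose predictions are determined by the initial $P_{Nq}$. This includes the closure of \cite{ps} when its range $E_c$ is computed from the mean level spacing or from correlations of order at most $q$. If $E_c$ is instead supplied separately for each system, an accurate choice must use further information. Our examples have strongly clustered levels, so they do not rule out an accurate closure for a restricted class of initial conditions, such as independent levels. For non-diagonal initial ensembles, a gap of $\ln\ln X$ between our upper and lower bounds remains.

\appendix

\section{Proof of equation (\ref{tail1})}

In both appendices we set $t=1$ by scaling and work in the basis $\phi_i$.

We use concentration on the rotation group (\cite{mec}, Theorem 5.17): if $O$ is Haar distributed on $SO(n)$, $n\ge3$, and $F$ is 1-Lipschitz in the Hilbert--Schmidt norm, then ${\rm Prob}[\,|F(O)-\langle F\rangle|\ge u\,]\le2e^{-cnu^2}$. Integration gives, with a smaller $c$ and for all real $\lambda$,
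\begin{equation}
\ln\langle e^{cnF^2}\rangle\le C(1+n\langle F^2\rangle),\qquad
\ln\langle e^{\lambda(F-\langle F\rangle)}\rangle\le C\lambda^2/n .
\label{conc}
\end{equation}

For a dyadic interval $J$ of length $\ell$ with $n$ levels, put $\Phi_J^2=\sum_{i\in J}\sum_k(\sqrt{w_{ik}}-1/\ell)_+^2$. We first show that
\begin{equation}
\langle\Phi_J^2\rangle\le C\ell\sqrt n .
\label{phi}
\end{equation}
As $\Phi_J^2\le n$, we may assume $n>2\ell^2$, and in particular $n\ge3$.

Let $\theta_*=\min_{i\in J}\theta_i$ and $\delta_i=\theta_i-\theta_*$. Let $Q$ be the law of $L$ when all $\theta_i$, $i\in J$, are lowered to $\theta_*$. This law is invariant under rotations $O\in SO(n)$ of the coordinates in $J$. The $n$ corresponding rows of the eigenvector matrix are orthonormal, so $\Phi_J$ is a 1-Lipschitz function of $O$.

For a real or complex vector $u$, the Haar average of $|(Ou)_i|^4$ is at most $3\|u\|^4/n^2$. Moreover $(\sqrt w-1/\ell)_+^2\le\ell^2w^2$ and $\sum_k(\sum_{i\in J}w_{ik})^2\le n$. The Haar average of $\Phi_J^2$ is therefore at most $3\ell^2$, and eq.~(\ref{conc}) gives $\ln\langle e^{cn\Phi_J^2}\rangle_Q\le Cn\ell^2$.

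Let ${\cal D}$ be the relative entropy of the true law of $L$ with respect to $Q$. The inequality $\langle F\rangle\le{\cal D}+\ln\langle e^F\rangle_Q$ yields
\begin{equation}
\langle\Phi_J^2\rangle\le C(\ell^2+{\cal D}/n).
\label{dv}
\end{equation}
To bound ${\cal D}$, recall that shifting a standard Gaussian matrix by $Z$ costs relative entropy $(\beta/2)\,{\rm Tr}\,Z^\dagger Z$, and that relative entropy cannot increase under a map.

\medskip
\noindent{\bf Case $\nu=0$.} Here $\delta_i\le\ell$, so ${\cal D}\le n\ell^2$.

\medskip
\noindent{\bf Case $\nu=1$.} Take $A_0={\rm diag}(\sqrt{\theta_i})$, followed by $\alpha$ zero rows. Then
\[
{\cal D}\le\sum_{i\in J}\big(\sqrt{\theta_i}-\sqrt{\theta_*}\big)^2\le\sum_{i\in J}\delta_i .
\]
If $\theta_*\ge\alpha$, the function $\sqrt{x^2-\alpha}$ has slope at most $\sqrt2$ between the levels of $J$, and ${\cal D}\le2n\ell^2$. If $\theta_*<\alpha$, then $\delta_i\le3\ell\sqrt\alpha+\ell^2$. When also $\alpha\le n$, this gives ${\cal D}/n\le4\ell\sqrt n$.

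There remains the case $\theta_*<\alpha$, $n<\alpha$, in which $\delta_i\le4\ell\sqrt\alpha$. Start from the lowered matrix $A_0$. In its zero rows and in the columns $i\in J$, insert $Z\,{\rm diag}(\sqrt{\delta_i})$, where $Z$ consists of $n$ columns of a Haar matrix in $SO(\alpha)$. This restores $A_0^\dagger A_0=L_0$, and hence the true law of $L$. Relative entropy is at most the logarithm of the second moment of the likelihood ratio. With $Z'$ an independent copy of $Z$, a Gaussian integration thus gives
\[
{\cal D}\le\ln\Big\langle\exp\Big(\beta\sum_{i\in J}\delta_i\,(Z^TZ')_{ii}\Big)\Big\rangle
\le\frac C\alpha\sum_{i\in J}\delta_i^2\le Cn\ell^2 .
\]
The second step is eq.~(\ref{conc}) on $SO(\alpha)$, as $Z^TZ'$ is a corner of a Haar matrix. In every case, eq.~(\ref{dv}) implies eq.~(\ref{phi}).

\medskip
Now let $K\ge1$ be a power of two and let $B$ be a block. If $K>|B|$, the inequality $n(B)w_{ik}\ge16K^2$ is impossible by eq.~(\ref{block}). Otherwise divide $B$ into $K$ dyadic intervals $J$ of length $\ell=|B|/K$. The inequality implies $w_{ik}\ge4/\ell^2$, and so $w_{ik}\le4(\sqrt{w_{ik}}-1/\ell)^2$. The mean of the sum of these $w_{ik}$, over $i\in B$ and all $k$, is at most
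\[
4\sum_J\langle\Phi_J^2\rangle\le C\ell\sqrt{K\,n(B)}\le C\,n(B)\,K^{-1/2}.
\]
Summation over the blocks gives ${\rm Prob}[\,n(B)w_{ik}\ge16K^2\,]\le CK^{-1/2}$, which implies eq.~(\ref{tail1}).

\section{Proof of equation (\ref{tail2})}

Fix $K\ge1$. In each block $B$ choose a level $x_B$, with eigenvalue $\theta_B$, and put
\begin{equation}
\eta=K|B|,\qquad \kappa_B=\frac1K+\sum_{i=1}^N\frac1{(|x_i-x_B|+\eta)^2}.
\end{equation}
We prove two statements. The first is
\begin{equation}
\sum_Bn(B)\min(1,\kappa_B)\le CNK^{-1/2}.
\label{kappa}
\end{equation}
The second is that for each $B$ there are random numbers $\varrho_k\in[0,1]$ with
\begin{equation}
\sum_k\varrho_k\le C\eta^2,\qquad
\Big\langle\sum_kw_{ik}(1-\varrho_k)\Big\rangle\le C\min(1,\kappa_B)\quad\text{for all }i\in B .
\label{window}
\end{equation}

These suffice. Since $\eta^2\le K^2n(B)$, the sum over $k$ of those $w_{ik}$ which do not exceed $K^{-3}/n(B)$ is at most $\sum_kw_{ik}(1-\varrho_k)+C/K$. The same holds with $v_{Bk}$ in place of $w_{ik}$, and $v_{Bk}$ is the law of $k$ given $B$ and $V$. Each of the events $n(B)w_{ik}\le K^{-3}$ and $n(B)v_{Bk}\le K^{-3}$ therefore has probability at most $CK^{-1/2}$. This is eq.~(\ref{tail2}).

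\subsection{Derivation of eq.~(\ref{kappa})}

Group the sum in $\kappa_B$ by blocks $B'$. If $|B'|\le\sqrt K|B|$, the summand varies by at most a factor $4$ over $B'$, and $n(B')\le4\sqrt K|B||B'|$. All such blocks together contribute at most
\[
16\sqrt K|B|\int_{-\infty}^\infty\frac{{\rm d}x}{(|x|+\eta)^2}=32K^{-1/2}.
\]
If $|B'|>\sqrt K|B|$, the contribution of $B'$ is at most $4|B'|^2/{\rm dist}(x,B')^2$ for every $x\in B$, because $\eta\ge|B|$. Also $n(B)\le4K^{-1/2}|B'||B|$. Cap this contribution at one, multiply by $n(B)$, and sum over such $B$ at fixed $B'$. The result is at most
\[
4K^{-1/2}|B'|\int\min\Big(1,\frac{4|B'|^2}{{\rm dist}(x,B')^2}\Big){\rm d}x\le CK^{-1/2}|B'|^2 .
\]
Summing over $B'$ proves eq.~(\ref{kappa}).

\subsection{Derivation of eq.~(\ref{window})}

Write $\kappa=\kappa_B$, and note that $1/\eta\le1/K\le\kappa$. We may assume that $\kappa$ is below a small absolute constant, since otherwise $\varrho_k=0$ will do.

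Replace $V$ in eq.~(\ref{model}) by a matrix Brownian motion $V_s$, $0\le s\le1$. Then ${\rm d}L={\rm d}{\cal M}+\nu N_a\,{\rm d}s$. Here ${\rm d}{\cal M}=({\rm d}V+{\rm d}V^\dagger)/\sqrt2$ for $\nu=0$, and ${\rm d}{\cal M}=A^\dagger{\rm d}V+{\rm d}V^\dagger A$, with $A=A_0+V_s$, for $\nu=1$. Put $b=(x_B+\eta)^\nu$ and $y=\eta b$. We follow the resolvent $G=(L-z)^{-1}$ and its trace $g$ along the random characteristic
\begin{equation}
\dot z=\nu\alpha-(2z)^\nu g,\qquad z_0=\theta_B+{\rm i}y .
\end{equation}
The It\^o rules give
\[
\frac{{\rm d}{\cal M}\,G\,{\rm d}{\cal M}}{{\rm d}s}=
\begin{cases}
g+(2-\beta)G,&\nu=0,\\
gL+N+zg+2(2-\beta)LG,&\nu=1 .
\end{cases}
\]
With $LG^2=G+zG^2$, the terms proportional to $G^2$ cancel in ${\rm d}G$, leaving
\begin{equation}
{\rm d}G=-G\,{\rm d}{\cal M}\,G+\big[\nu gG+(2-\beta)(2L)^\nu G^3\big]{\rm d}s .
\label{ito}
\end{equation}
The martingale parts of $g$ and $G_{ii}$ have quadratic variation rates at most $C\,{\rm Tr}\,L^\nu|G|^4$ and $C\|G\|^2\,\|L^\nu|G|^2\|$, respectively.

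\medskip
\noindent{\bf Initial values.} With $d_i=|x_i-x_B|$ we have $|\theta_i-z_0|\ge c(d_i+\eta)(d_i+b)^\nu$. For $\nu=1$ this follows from $|\theta_i-\theta_B|=d_i(x_i+x_B)$ and $x_i+x_B\ge\max(d_i,x_B)$. As $b\ge\eta$ when $\nu=1$, there is an absolute constant $C_1\ge1$ such that at $s=0$
\[
{\rm Im}\,g\le C_1\kappa\eta^2/y,\qquad \nu|g|\le C_1\kappa .
\]
Let $\tau$ be the first time, capped at $1$, at which ${\rm Im}\,g$ or $\nu|g|$ reaches twice its bound, or ${\rm Im}\,z$ reaches $y/2$.

\medskip
\noindent{\bf Bounds up to time $\tau$.} For $\nu=1$ we have $|z_0|\le2b^2$ and $\alpha\le b^2$, so Gronwall's inequality gives $|z|\le Cb^2$. For both values of $\nu$ it follows that $|{\rm Im}\,\dot z|\le C\kappa(y+{\rm Im}\,z)$. Thus ${\rm Im}\,z=y(1+O(\kappa))$, and the last stopping condition is never met. Furthermore
\begin{equation}
\|G\|\le2/y,\qquad \|L^\nu|G|^2\|\le C/\eta^2,\qquad {\rm Tr}\,L^\nu|G|^2\le C\kappa .
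\label{apriori}
\end{equation}
For $\nu=0$ these follow from ${\rm Tr}\,|G|^2={\rm Im}\,g/{\rm Im}\,z$ and $y=\eta$. For $\nu=1$ we use in addition $y\le b^2$, together with
\[
\frac{\lambda}{|\lambda-z|^2}\le\frac1{{\rm Im}\,z}+\frac{|z|}{({\rm Im}\,z)^2},\qquad
{\rm Tr}\,L|G|^2={\rm Re}\,g+{\rm Re}\,z\;{\rm Tr}\,|G|^2 .
\]

\noindent{\bf Probability of stopping.} By eqs.~(\ref{ito}), (\ref{apriori}), the drift of $g$ is $\nu g^2+O(\kappa/y)$. Its imaginary part is $O(\kappa^2\eta^2/y)$. For $\nu=1$, where $\eta^2/y\le1$, its modulus is $O(\kappa^2)$. For small $\kappa$, the event $\tau<1$ therefore requires the martingale part of $g$ to reach $\kappa\eta^2/(2y)$ in modulus. Its quadratic variation is at most $C\kappa/y^2$, and Doob's inequality gives
\[
{\rm Prob}[\tau<1]\le\frac C{\kappa\eta^4}\le C\kappa^3 .
\]

\noindent{\bf Diagonal elements.} For $i\in B$ we have $|\theta_i-\theta_B|\le2y/K$, so $y|G_{ii}(0)|\ge1-2\kappa$. Up to time $\tau$, the drift of $G_{ii}$ is $O(\kappa/y)$ and its quadratic variation is at most $C/(\eta y)^2$. Hence $\langle|G_{ii}(\tau)-G_{ii}(0)|\rangle\le C\kappa/y$. Together with the preceding bounds, this gives
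\begin{equation}
\big\langle\,{\bf 1}_{\tau=1}\;{\rm Im}\,z_\tau\;|G_{ii}(\tau)|\,\big\rangle\ge1-C\kappa .
\label{final}
\end{equation}
Let $\lambda_k$ be the eigenvalues of $L$ at $s=1$, and define $\varrho_k={\bf 1}_{\tau=1}({\rm Im}\,z_\tau)^2/|\lambda_k-z_\tau|^2$. Then $\sum_k\varrho_k={\bf 1}_{\tau=1}\,{\rm Im}\,z_\tau\,{\rm Im}\,g(\tau)\le C\eta^2$. The Cauchy--Schwarz inequality gives
\[
\sum_kw_{ik}\varrho_k\ge{\bf 1}_{\tau=1}\big({\rm Im}\,z_\tau\,|G_{ii}(\tau)|\big)^2 .
\]
By eq.~(\ref{final}), the mean of the right side is at least $1-C\kappa$. Since $\sum_kw_{ik}=1$, eq.~(\ref{window}) follows.

\end{document}
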